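\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Rev}{\text{\normalfont\scshape Rev}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\title{On How Much Convexity Is Needed to Sell Independent Goods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study relaxations of the problem of selling many goods to one additive buyer, in which her utility has to be convex in only $k$ coordinates at a time. Equivalently, she can misreport at most $k$ of her values. We prove that for every $\varepsilon>0$ there is a $k$, depending on $\varepsilon$ alone, for which the relaxed optimum is within a factor $1+\varepsilon$ of the optimal revenue, for any number of goods with arbitrary independent values. Our $k$ is doubly exponential in a power of $1/\varepsilon$ in general, and it is $O(d/\varepsilon^4)$ when there are only $d$ distinct value distributions. No fixed $k$ is exact: already for $d=2$ one needs $k=\Omega(\varepsilon^{-1/3})$. Finally, for two or more goods with a positive $C^1$ density on a box whose lower endpoints are all positive, dropping convexity altogether can be lossless only if full bundling is optimal.
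\end{abstract}

\section{Introduction}
We consider a monopolist who sells $n$ goods to an additive buyer with independent values and wants to maximize expected revenue, using lotteries if necessary. Truthfulness amounts to convexity of the buyer's utility function. A common way to handle this constraint is to drop it and solve the remaining program by duality~\cite{DDT13,GK}. For uniform values on $[0,1]$ nothing is lost, as Basford and Condorelli~\cite{BC} have now shown for every $n$. However, Giannakopoulos~\cite{G} found that for two uniform goods on $[c,c+1]$ with $0<c<\bar c\approx0.092$, the relaxed value is strictly above the optimal revenue determined by Pavlov~\cite{Pavlov}, although by at most $0.075\%$. For general independent values there are two extremes. Dual solutions that use all incentive constraints are exact~\cite{DDT17,CDW}, while the canonical dual solution of Cai, Devanur and Weinberg~\cite{CDW}, which uses only misreports of a single value, is accurate up to a constant factor. This leaves open how much of convexity is responsible for the optimal revenue.

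To measure it, let $\Rev_k$ be the best revenue against a buyer who can lie about at most $k$ goods, and let $\Rev=\Rev_n$ be the true optimum. Our main result (Theorem~\ref{thm:main}) is that \emph{$\Rev_k\le(1+\varepsilon)\Rev$ for a value of $k$ that depends neither on the number of goods nor on their distributions}. The values must be independent, but they may be irregular, unbounded and of infinite mean. Thus a seller who could detect every report containing more than $k$ lies would gain almost nothing. In dual terms, for finite supports the optimal revenue can be certified within $1+\varepsilon$ by comparing only types that agree on all but $k$ goods.

Our bound on $k$ is doubly exponential in general. For i.i.d.\ goods, or a fixed number of distinct distributions, $k=O(\varepsilon^{-4})$ suffices (Theorem~\ref{thm:iid}). We do not know whether a polynomial bound holds for all independent goods. In the other direction, \emph{no fixed $k$ gives the exact optimum}, even when all goods but one are identically distributed (Theorem~\ref{thm:lower}). We also show that the gap found in~\cite{G} is a general phenomenon. For $n\ge2$ and a positive $C^1$ density on a box with positive lower endpoints, the program without convexity can certify no mechanism other than full bundling (Theorem~\ref{thm:bundle}).

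These results concern a different kind of locality from that of Carroll~\cite{Carroll} and Archer and Kleinberg~\cite{AK}, who show that on convex domains it is enough to rule out small misreports in \emph{all} directions. For a smooth utility, our constraints say only that the $k\times k$ principal submatrices of its Hessian are positive semidefinite. For $k\ll n$ this is a poor approximation of semidefiniteness~\cite{BDMS}.

Accordingly, the proof of Theorem~\ref{thm:main} does not convexify the relaxed utility. We split the goods into at most $k$ blocks and reveal to the seller all values except one per block. On the hidden values the relaxed mechanism is exactly truthful. We then show that the blocks and the hidden goods can be chosen so that the revealed information is almost worthless. Several ingredients are known from the study of truthful mechanisms. The moment bounds come from~\cite{LY,BILW}, and the split into cheap options and expensive single-good offers from~\cite{BGN}. The closest work in technique is the recent preprint~\cite{Linear} on computing near-optimal menus. It also groups goods, opens a wide gap between low and high values, and selects a good in proportion to its low value. We claim no novelty for these devices. To our knowledge, the bounds on $\Rev_k$ are new.

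\section{Primal-Dual Formulation}
The buyer's values $X_1,\dots,X_n$ are independent (except in Section~\ref{sec:zero}). Each $X_j$ takes values in a Borel set $D_j\subseteq\R_{\ge0}$, for example its support or an interval containing it. Let $D=\prod_jD_j$. A mechanism consists of Borel maps $a:D\to[0,1]^n$ and $p:D\to\R$, and its utility function is $u(x)=a(x)\cdot x-p(x)$. For $k\ge1$, we call it \emph{$k$-truthful} if $u\ge0$ and
\begin{equation}\label{eq:ic}
u(x)\ \ge\ u(y)+a(y)\cdot(x-y)
\end{equation}
whenever $x,y\in D$ differ in at most $k$ coordinates. The \emph{primal} value $\Rev_k$ is the supremum of $\E p(X)$ over the $k$-truthful mechanisms for which this expectation is defined. Thus $\Rev_1\ge\Rev_2\ge\dots\ge\Rev_n=\Rev$. Changing one coordinate at a time in~\eqref{eq:ic} gives
\begin{equation}\label{eq:lip}
u(y)-u(x)\le\|(y-x)^+\|_1\qquad\text{for all }x,y\in D.
\end{equation}

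If $D$ is finite and $f$ is the probability mass function, linear programming duality shows that $\Rev_k$ equals the \emph{dual} value
\begin{equation}\label{eq:dual}
\min_\lambda\ \sum_y\Big\|\Big(f(y)\,y-\sum_x\lambda(x,y)(x-y)\Big)^{\!+}\Big\|_1 .
\end{equation}
Here $\lambda\ge0$ satisfies $\sum_y\lambda(x,y)\le f(x)+\sum_y\lambda(y,x)$ and is supported on pairs that differ in at most $k$ coordinates. These are the flows of~\cite{CDW}, restricted to such pairs.

We collect the standard tools that we need. A \emph{menu} is a closed set of options $(a,p)$ with $p\ge0$ that contains $(0,0)$. The buyer picks a best option, breaking ties toward higher prices. This is a truthful mechanism, so it earns at most $\Rev$ (see~\cite{HN}). For a nonnegative random variable $Z$ put
\[
\tau_h(Z)=\sup_{t\ge h}\,t\Pr[Z\ge t],\qquad\text{and let}\qquad r_j=\tau_0(X_j).
\]
No menu for a single good of value $Z$ earns more than $\tau_0(Z)$~\cite{Myerson,HN}. Our upper bounds are trivial if $\Rev$ is $0$ or $\infty$, so in proving them we rescale to $\Rev=1$. We also delete goods whose value is almost surely zero.

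\begin{lemma}[Moment Bounds]\label{lem:mom}
Suppose that $\Rev=1$. Let $h\ge1$ and $\Sigma_h=\sum_j\min(X_j,h)$. Then
\begin{enumerate}
\item[(a)] $\sum_jr_j\le1$, \ $\Var\Sigma_h\le2h$ \ and \ $\E\Sigma_h\le4+\ln h$;
\item[(b)] $\Pr[\|X\|_1\ge h]\le(4+\ln h)/h$;
\item[(c)] $\E\big[(\|X\|_1-\|X\|_\infty)\one\{\|X\|_\infty\ge h\}\big]\le(4+\ln h)/h$.
\end{enumerate}
\end{lemma}
\begin{proof}
Selling separately gives $\sum_jr_j\le1$. Since $\Pr[X_j>t]\le r_j/t$, we get $\E\min(X_j,h)^2\le2hr_j$ and $\E\Sigma_h\le\E\Sigma_1+\ln h$. By Chebyshev's inequality, the full bundle sells at price $\E\Sigma_1-2$ with probability at least $1/2$, so $\E\Sigma_1\le4$. Part (b) is Markov's inequality for $\Sigma_h$. In (c), the value $X_j$ is counted only if another value is at least $\max(X_j,h)$. Given $X_j$, this has probability at most $1/\max(X_j,h)$, so the left side is at most $\E\Sigma_h/h$.
\end{proof}

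The next argument is usually attributed to Nisan (see~\cite{BBHM}).

\begin{lemma}[Discounting]\label{lem:disc}
Let $(a,p)$ be a best option for type $y$ in some menu, and let $0<\eta<1$. If all prices are multiplied by $1-\eta$, then type $s$ picks an option whose original price is at least $p-\|y-s\|_1/\eta$.
\end{lemma}
\begin{proof}
Let that option be $(a',p')$. Add the inequalities $a\cdot y-p\ge a'\cdot y-p'$ and $a'\cdot s-(1-\eta)p'\ge a\cdot s-(1-\eta)p$.
\end{proof}

\section{The case of arbitrary independent goods}

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ such that, for every $\varepsilon\in(0,1)$ and every $k\ge\exp\exp(C_0\varepsilon^{-5})$,
\[
\Rev_k\le(1+\varepsilon)\Rev
\]
for every number of goods and all independent nonnegative values. In particular, if $D$ is finite, the dual~\eqref{eq:dual} has a solution of value at most $(1+\varepsilon)\Rev$.
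\end{theorem}

Throughout this section $\Rev=1$, all implied constants are absolute, and $\eta$ is the reciprocal of a sufficiently large integer. We set
\[
P_i=\eta^{-2i},\qquad h_i=P_i/\eta,\qquad H=\eta^{-3/\eta},\qquad\gamma=\eta^4,\qquad W=5+\ln H,
\]
so that $\gamma W=O(\eta^2)$. We compare the laws of nonnegative random variables by
\[
\dist(Y,Z)=\int_0^H\big|\Pr[Y>t]-\Pr[Z>t]\big|\,dt .
\]
This is the minimum of $\E|\min(Y,H)-\min(Z,H)|$ over all couplings. It does not increase when the same nonnegative constant is added to $Y$ and $Z$. We write $Z|\xi$ for the conditional law of $Z$ given $\xi$.

\subsection{Hiding One Value per Block}
Suppose that the goods are partitioned into blocks. In each block $B$ we choose a random \emph{representative} $J_B\in B$, using only the values in $B$ and randomness private to $B$. Put
\[
Z_B=X_{J_B},\qquad \xi_B=\big(J_B,(X_j)_{j\in B\setminus\{J_B\}}\big),\qquad S_B=\sum_{j\in B}X_j .
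\]
The seller will see $\xi_B$ but not $Z_B$. The next lemma says that, even given $\xi_B$, the hidden value plus a constant looks like the value of the whole block.

\begin{lemma}[Representatives]\label{lem:rep}
There are a partition into at most $\exp\exp(O(\eta^{-5}))$ blocks, a choice of representatives, and constants $\mu_B\ge0$ with $\sum_B\mu_B\le5$, with the following properties.
\begin{enumerate}
\item[(i)] There is a function $e\ge0$ with $\E e(X)=O(\eta^2)$ such that, for every allocation rule $a$,
\[
a(X)\cdot X\le\E\Big[\sum_Ba_{J_B}(X)(Z_B+\mu_B)\,\Big|\,X\Big]+e(X).
\]
\item[(ii)] $\sum_B\E\dist\big((Z_B+\mu_B)|\xi_B,\ S_B\big)=O(\eta^2)$.
\item[(iii)] $\sum_B\E\big(\tau_h(Z_B|\xi_B)-\sum_{j\in B}\tau_h(X_j)\big)^+=O(\eta^2)$ for each $h\in\{h_1,\dots,h_{1/\eta}\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: a gap between small and large values.}
Let $\delta_0=\gamma/H$ and $\delta_{i+1}=\delta_i^{A/\gamma}$, where the absolute constant $A$ is fixed in Step~2. Since $\E\Sigma_1\le4$, there is an $i<1/\gamma$ such that $\delta=\delta_i$ and $\delta'=\delta_{i+1}$ satisfy
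\[
\sum_j\E M_j\le4\gamma,\qquad\text{where }M_j=X_j\one\{\delta'<X_j\le\delta\}.
\]
Give good $j$ the weight $w_j=r_j+\E\min(X_j,H)>0$. Then $\sum_jw_j\le W$. Define
\[
Q_j=\gamma w_j+X_j\one\{X_j\le\delta'\},\qquad L_j=X_j\one\{X_j>\delta\},\qquad \mu_j=\E Q_j\in[\gamma w_j,2w_j].
\]

\emph{Step 2: the blocks.}
Let $g_j(t)=\Pr[L_j>t]/w_j$ for $0\le t<H$, and $g_j(t)=0$ for $t\ge H$. This function is nonincreasing, constant on $[0,\delta]$, bounded by $1/\delta$, and has integral at most $1$. Let $G=\{\delta(1+\gamma)^i:i\ge0\}$. Define $\hat g_j(t)$ by rounding $t$ up to $G$, applying $g_j$, and rounding the result down to $G\cup\{0\}$. Then
\[
g_j(t)\ge\hat g_j(t)\ge\frac{g_j((1+\gamma)t)}{1+\gamma}-\delta,
\qquad\text{so}\qquad\int_0^H(g_j-\hat g_j)\le2\gamma+\delta H\le3\gamma .
\]
Put two goods in the same \emph{class} if they have the same $\hat g_j$, the same $\lfloor\mu_j/(\gamma^2w_j)\rfloor$, and the same $\lfloor\tau_{h_i}(X_j)/(\gamma w_j)\rfloor$ for every $1\le i\le1/\eta$.

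Each $\hat g_j$ is described by a monotone sequence of length $O(\gamma^{-1}\ln(1/\delta))$ with $O(\gamma^{-1}\ln(1/\delta))$ possible values. The other data take $O(\gamma^{-2})(1+1/\gamma)^{1/\eta}$ values. Hence there are at most $C=\delta^{-A'/\gamma}$ classes, for an absolute constant $A'$ that does not depend on $A$. Put $\beta=\gamma\delta/C$ and $A=A'+6$. Since $\delta\le\gamma$, this gives
\begin{equation}\label{eq:gap}
\delta'\le\gamma^4\beta .
\end{equation}

Each good with $w_j>\gamma\beta$ forms a block of its own, with $\mu_B=0$. These blocks contribute no error to (i)--(iii). In each class, pack the remaining goods greedily into \emph{full} blocks of total weight in $[\beta,2\beta]$ and at most one \emph{leftover} block of weight below $\beta$. The total number $b$ of blocks is at most $W/(\gamma\beta)+C\le2W/(\gamma\beta)$. By~\eqref{eq:gap},
\[
b\delta'\le2\gamma^3W\le1,\qquad\text{so}\qquad\ln b\le\ln(1/\delta')\le(A/\gamma)^{1/\gamma}\ln(H/\gamma)\le\exp(O(\eta^{-5})).
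\]

From now on $B$ is a full or leftover block, and $w_B,\mu_B,Q_B,L_B,M_B$ denote sums over $B$. In particular $\sum_B\mu_B\le\gamma W+4\le5$. Let $\rho_B=\gamma w_B$ for a full block and $\rho_B=w_B$ for a leftover block. Then $\sum_B\rho_B\le\gamma W+C\beta\le2\gamma W$.

\emph{Step 3: the representatives.}
Put $V_j=Q_j+L_j>0$ and $\sigma_j=\sum_{i\in B\setminus\{j\}}V_i$. Given $X$, choose $J=J_B$ equal to $j$ with probability $V_j/(V_j+\sigma_j)$. Let $\nu_j(s)=\E[V_j/(V_j+s)]$. Given the values in $B\setminus\{j\}$, the event $J=j$ has probability $\nu_j(\sigma_j)$. By Bayes' rule, given $\xi_B$ with $J=j$, the law of $Z_B$ has density
\begin{equation}\label{eq:bayes}
\frac1{\nu_j(\sigma_j)}\cdot\frac{V_j}{V_j+\sigma_j}
\end{equation}
with respect to the law of $X_j$. Consequently $\Phi_B=\tau_0(Z_B|\xi_B)+\E[\min(Z_B,H)\mid\xi_B]$ is at most $w_J/\nu_J(\sigma_J)$. Therefore, for every Borel set $I\subseteq\R$,
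\begin{equation}\label{eq:bad}
\E\big[\Phi_B\one\{\sigma_J\notin I\}\big]\le\sum_{j\in B}w_j\Pr[\sigma_j\notin I].
\end{equation}

Large values rarely meet in a block. Since $w_B\le2\gamma\delta$,
\begin{equation}\label{eq:rare}
q_j:=\Pr[X_j>\delta]\le\frac{w_j}\delta\le2\gamma\frac{w_j}{w_B},\qquad\sum_{j\in B}q_j\le2\gamma .
\end{equation}
For $i\ne j$ we have $\E\min(L_i,L_j)\le w_iw_j\int_0^\infty\max(t,\delta)^{-2}dt=2w_iw_j/\delta$. These terms sum to at most $4\gamma w_B$ over the ordered pairs in $B$. Writing $L^*=\max_{j\in B}L_j$, we obtain
\begin{equation}\label{eq:coll}
\begin{aligned}
\E[L_B-L^*]\le\E[L_B-L_J]&=\sum_{j\in B}\E\frac{L_j\sigma_j}{V_j+\sigma_j}\le\sum_{j\in B}\E\min(L_j,\sigma_j)\\
&\le\sum_{j\in B}q_j\mu_B+4\gamma w_B\le8\gamma w_B .
\end{aligned}
\end{equation}

\emph{Step 4: little is revealed.} We claim that, for each $h$ as in (iii),
\begin{equation}\label{eq:three}
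\E|Q_B-\mu_B|\ +\ \E\dist(L_J|\xi_B,\ L^*)\ +\ \E\Big(\tau_h(Z_B|\xi_B)-\sum_{j\in B}\tau_h(X_j)\Big)^{\!+}=O(\rho_B).
\end{equation}
The first term is at most $2\mu_B$, and the random variables in the other two are at most $\Phi_B+w_B$. So for a leftover block the claim follows from~\eqref{eq:bad} with $I=\emptyset$.

For a full block, $\mu_B\ge\gamma\beta$. By~\eqref{eq:gap},
\[
Q_j\le\gamma^2\beta+\delta'\le2\gamma\mu_B,\qquad\Var Q_B\le\delta'\mu_B\le\gamma^3\mu_B^2 .
\]
This bounds the first term of~\eqref{eq:three}. With probability at least $1-3\gamma$ we have both $L_B=0$ and $|Q_B-\mu_B|\le\gamma\mu_B$. In that case every $\sigma_j$ lies in $I=[(1-3\gamma)\mu_B,(1+\gamma)\mu_B]$. By~\eqref{eq:bad}, the event $\sigma_J\notin I$ contributes $O(\gamma w_B)$ to the other two terms.

Now fix $\xi_B$ with $J=j$ and $\sigma_j=s\in I$. We have
\[
\frac{\mu_j}{s+2\gamma\mu_B}\le\nu_j(s)\le\frac{\mu_j}s+q_j .
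\]
Within $B$ the ratios $\mu_i/w_i$ are at least $\gamma$ and differ by at most $\gamma^2$, so $\mu_j/\mu_B=(1\pm O(\gamma))w_j/w_B$. Together with~\eqref{eq:rare}, this gives $\nu_j(s)=(1\pm O(\gamma))w_j/w_B$. Also $s\le8\gamma\delta$. Hence the density~\eqref{eq:bayes} equals $(1\pm O(\gamma))w_B/w_j$ throughout $(\delta,\infty)$. By the definition of the classes,
\[
\tau_h(Z_B|\xi_B)\le(1+O(\gamma))\,w_B\frac{\tau_h(X_j)}{w_j}\le\sum_{i\in B}\tau_h(X_i)+O(\gamma w_B).
\]
Moreover, for $t<H$,
\[
\Pr[L_J>t\mid\xi_B]=(1\pm O(\gamma))\,w_Bg_j(t),\qquad
\Pr[L^*>t]=(1\pm O(\gamma))\sum_{i\in B}w_ig_i(t),
\]
where the second estimate follows from inclusion-exclusion and~\eqref{eq:rare}. Since $\int g_i\le1$ and $\int|g_i-g_j|\le6\gamma$ for $i\in B$, we get $\dist(L_J|\xi_B,L^*)=O(\gamma w_B)$. This proves~\eqref{eq:three}.

\emph{Step 5: conclusion.} Summing~\eqref{eq:three} over the blocks gives (iii). For (i), use $X_j\le V_j+M_j$ and $L_J\le Z_B$:
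\[
\begin{aligned}
\sum_{j\in B}a_jX_j&\le M_B+\E[a_J(Q_B+L_B)\mid X]\\
&\le\E[a_J(Z_B+\mu_B)\mid X]+M_B+|Q_B-\mu_B|+\E[L_B-L_J\mid X].
\end{aligned}
\]
For (ii), the triangle inequality gives
\[
\dist\big((Z_B+\mu_B)|\xi_B,\,S_B\big)\le\E[Z_B-L_J\mid\xi_B]+\dist(L_J|\xi_B,\,L^*)+\E|\mu_B+L^*-S_B| .
\]
Here $0\le Z_B-L_J\le\delta'+M_B$ and $S_B=Q_B-\gamma w_B+M_B+L_B$. By Step~1, the bound on $b\delta'$, \eqref{eq:coll} and~\eqref{eq:three}, the expected errors in both cases sum over the blocks to $O(\gamma W)=O(\eta^2)$.
\end{proof}

\subsection{Recovering a Truthful Mechanism}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the blocks of Lemma~\ref{lem:rep}, and let $(a,p)$ be $k$-truthful, with $k$ at least the number of blocks. Given $\xi=(\xi_B)_B$, the variables $Z_B$ are independent, with laws $Z_B|\xi_B$.

For $z\in\prod_BD_{J_B}$, let $x(z)$ be the type that has the values $z$ on the representatives and the revealed values elsewhere. Define an option for selling the blocks as bundles by
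\[
a_B(z)=a_{J_B}(x(z)),\qquad\tilde p(z)=\sum_Ba_B(z)(z_B+\mu_B)-u(x(z)).
\]
A buyer with block values $z+\mu$ who takes the option of $z'$ gets utility
\[
u(x(z'))+a(x(z'))\cdot(x(z)-x(z')).
\]
The two types differ in at most $k$ coordinates, so this is at most $u(x(z))$. Thus her own option is a best one, and it gives her nonnegative utility.

Write $\tilde p=\tilde p(Z)$ and $T=\E\tilde p^+$. By Lemma~\ref{lem:rep}(i), $\E p(X)^+\le T+O(\eta^2)$. We will show that, for every $1\le i\le1/\eta$,
\begin{equation}\label{eq:goal}
T\le T_i+1+O(\eta),\qquad\text{where }T_i=\E\big[\tilde p\,\one\{P_i<\tilde p\le P_{i+1}\}\big].
\end{equation}
This implies that $T$ is finite. Since $\sum_iT_i\le T$, averaging over $i$ then gives $T\le1+O(\eta)$, and the theorem follows with $\eta=\Theta(\varepsilon)$.

Fix $i$, put $P=P_i$ and $h=h_i$, and let $\mathcal E$ be the event $\max_BZ_B\ge h$. Outside $\mathcal E$ we have $\tilde p\le\Sigma_h+5$. So there the payments above $P_{i+1}=h/\eta$ contribute at most $\eta\,\E(\Sigma_h+5)^2/h=O(\eta)$ to $T$. On $\mathcal E$ we have $\|X\|_\infty\ge h$ and
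\[
\tilde p^+\le\sum_B(a_BZ_B-u)^+\one\{Z_B\ge h\}+5+\|X\|_1-\|X\|_\infty .
\]
By Lemma~\ref{lem:mom}, it follows that $T\le T_i+\E\Psi_1+\E\Psi_2+O(\eta)$, where
\[
\Psi_1=\E\big[\tilde p\,\one\{0<\tilde p\le P\}\one_{\mathcal E^c}\bigm|\xi\big],\qquad
\Psi_2=\sum_B\E\big[(a_BZ_B-u)^+\one\{Z_B\ge h\}\bigm|\xi\big].
\]

Now fix $\xi$. Let $\mathcal M$ be the closure of the set consisting of $(0,0)$ and the options with $0<\tilde p(z)\le P$. Let $\alpha_B$ be the largest probability with which an option of $\mathcal M$ allocates $B$. Let $\pi(s)\in[0,P]$ be the original price of the option that a buyer with block values $s$ picks from $\mathcal M$ after all prices are multiplied by $1-\eta$. Below, $\E\pi(S)$ is computed for this fixed menu under the \emph{prior} law of $S=(S_B)_B$.

\emph{Low payments.} Couple $Z+\mu$, given $\xi$, with a copy of $S$. Do this independently across blocks, attaining $\dist$ in each. Outside $\mathcal E$, all coordinates of $Z+\mu$ are at most $h+5\le H$. The event that some coordinate of $S$ exceeds $H$ contributes at most $P(4+\ln H)/H=O(\eta)$ to $\Psi_1$. Lemma~\ref{lem:disc} therefore gives
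\begin{equation}\label{eq:low}
\Psi_1\le\E\pi(S)+\frac1\eta\sum_B\dist\big((Z_B+\mu_B)|\xi_B,\,S_B\big)+O(\eta).
\end{equation}

\emph{High values.} Fix a block $B$ and all coordinates of $z$ except $t=z_B$. Comparison with the options of $\mathcal M$ gives $u\ge\alpha_Bt-P$. Consider the single-good options $(a_B-\alpha_B,\ a_Bt-u-P)$, indexed by $t$. Type $t$ weakly prefers her own option, and it gives her utility $u-\alpha_Bt+P\ge0$. In particular, the options with positive price have allocation in $(0,1-\alpha_B]$. Keep only these options and $(0,0)$, and apply the single-good bound to $Z_B\one\{Z_B\ge h\}$ given $\xi$. Their revenue is at most $(1-\alpha_B)\tau_h(Z_B|\xi_B)$. Hence
\begin{equation}\label{eq:high}
\Psi_2\le\sum_B(1-\alpha_B)\tau_h(Z_B|\xi_B)+P\sum_B\Pr[Z_B\ge h\mid\xi].
\end{equation}
The expectation of the last term over $\xi$ is at most $P\sum_j\Pr[X_j\ge h]\le P/h=\eta$.

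\emph{A truthful menu for the original goods.} We claim that, for every $\xi$,
\begin{equation}\label{eq:menu}
\E\pi(S)+\sum_B(1-\alpha_B)\sum_{j\in B}\tau_h(X_j)\le1+O(\eta).
\end{equation}
Choose $t_j\ge h$ with $t_j\Pr[X_j\ge t_j]\ge(1-\eta)\tau_h(X_j)$. Offer the discounted menu $\mathcal M$ to a buyer drawn from the prior. In addition, whenever $j\in B$ and $1-\alpha_B\ge2\eta$, offer good $j$ alone at price $(1-\alpha_B-\eta)t_j$. These prices are at least $\eta h=P$, so every type pays at least $(1-\eta)\pi(S)$.

For such a good $j$, consider the event that $X_j\ge t_j$ and $\sum_{l\ne j}X_l<P$. These events are disjoint. By independence and Lemma~\ref{lem:mom}(b), the event for $j$ has probability at least $(1-\eta)\Pr[X_j\ge t_j]$. On it, the offer of good $j$ gives utility at least $\alpha_BX_j+P$, and every other option gives strictly less. So the buyer takes this offer and pays at least $(1-\eta)\pi(S)+(1-\alpha_B-2\eta)t_j$. Therefore
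\[
1=\Rev\ge(1-\eta)\E\pi(S)+(1-\eta)^2\sum_B(1-\alpha_B-2\eta)^+\sum_{j\in B}\tau_h(X_j).
\]
Since $\sum_j\tau_h(X_j)\le1$, this proves~\eqref{eq:menu}.

Combining \eqref{eq:low}, \eqref{eq:high} and~\eqref{eq:menu} eliminates $\pi$ and the $\alpha_B$. The remaining errors are those in parts (ii) and (iii) of Lemma~\ref{lem:rep}, the first of them divided by $\eta$. Taking expectations over $\xi$ gives $\E\Psi_1+\E\Psi_2\le1+O(\eta)$, which proves~\eqref{eq:goal}.
\end{proof}

\section{The case of few distinct distributions}
When many goods share a distribution, sorting can replace the blocks, and the bound becomes polynomial.

\begin{theorem}\label{thm:iid}
Suppose that the values are independent and have at most $d$ distinct distributions. If $\kappa=\lfloor k/d\rfloor\ge2$, then $\Rev_k\le(1+3\kappa^{-1/4})^2\,\Rev$.
\end{theorem}

\begin{proof}
Let $\Rev=1$. Say that goods with the same distribution are of the same \emph{kind}. By intersecting their domains, we may assume that they have the same $D_j$. Take a $k$-truthful mechanism with positive revenue and, as in~\cite{DW}, average it over the permutations within kinds. This preserves its revenue and $k$-truthfulness. Applying~\eqref{eq:ic} to a swap of two goods of the same kind gives $(a_i(y)-a_j(y))(y_i-y_j)\ge0$. Equal values get equal allocations by symmetry. So within each kind, $a(y)$ is ordered like $y$.

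Let $x_{(1)}\ge x_{(2)}\ge\cdots$ be the values of one kind, and let $m_r$ be a median of $X_{(r)}$. Let $e(x)$ be the sum of $|x_{(r)}-m_r|$ over all kinds and all ranks $r>\kappa$. We claim that
\begin{equation}\label{eq:regret}
a(y)\cdot x-p(y)\le u(x)+e(x)+e(y)\qquad\text{for all }x,y\in D.
\end{equation}
By symmetry and the rearrangement inequality, we may assume that $x$ and $y$ are sorted within each kind. Let $z$ agree with $x$ on the first $\kappa$ goods of each kind, and with $y$ elsewhere. By \eqref{eq:ic} and~\eqref{eq:lip},
\[
a(y)\cdot x-p(y)\le u(z)+\|(x-z)^+\|_1\le u(x)+\|x-z\|_1,
\]
and $\|x-z\|_1\le e(x)+e(y)$. This proves~\eqref{eq:regret}.

Form a menu from the options $(a(y),p(y)+e(y))$ that have positive price. By~\eqref{eq:regret}, no option gives type $x$ more than $u(x)+e(x)$. If $p(x)>0$, her own option is present and gives her $u(x)-e(x)$. So after all prices are multiplied by $1-\eta$, she picks an option of original price at least $p(x)-2e(x)/\eta$. This also holds trivially if $p(x)\le0$. Hence, for every $\eta\in(0,1)$,
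\begin{equation}\label{eq:tradeoff}
\E p(X)\le\frac1{1-\eta}+\frac2\eta\,\E e(X).
\end{equation}

To bound $\E e(X)$, fix a kind. Let $R$ be the sum of its $r_j$, and let $N_t$ count its values above $t$. Its contribution to $\E e(X)$ is
\[
\int_0^\infty\sum_{r>\kappa}\min\big(\Pr[N_t\ge r],\Pr[N_t<r]\big)\,dt
\le\int_0^\infty\min\big(\sqrt{\Var N_t},\ \E(N_t-\kappa)^+\big)\,dt .
\]
Put $s=R/t$, so that $\Var N_t\le\E N_t\le s$. The last integrand is at most
\begin{itemize}
\item $\sqrt s$ for $s\ge\kappa/2$;
\item $s/(2\kappa)$ for $1\le s\le\kappa/2$, because $(N_t-\kappa)^+\le(N_t-\E N_t)^2/(4(\kappa-\E N_t))$;
\item $s^2/\kappa$ for $s\le1$, because $(N_t-\kappa)^+\le N_t(N_t-1)/\kappa$.
\end{itemize}
Integrating against $R\,ds/s^2$ gives at most
\[
R\Big(2\sqrt{2/\kappa}+\frac{\ln(\kappa/2)}{2\kappa}+\frac1\kappa\Big)\le\frac{4R}{\sqrt\kappa}.
\]
Thus $\E e(X)\le4/\sqrt\kappa$. Optimizing $\eta$ in~\eqref{eq:tradeoff} yields $\E p(X)\le(1+\sqrt8\,\kappa^{-1/4})^2$.
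\end{proof}

\section{The Need for Full Convexity}
\subsection{No Fixed Number of Misreports Is Exact}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. For every $k\ge1$ there are $O(k^2)$ independent, finitely supported values, all but one identically distributed, for which $\Rev_k\ge(1+c_0k^{-3})\Rev$. This holds both when $D$ is the support and when $D$ is the smallest box containing it.
\end{theorem}

In the example, the seller would like to offer a lottery to types that just fail to afford the full bundle. The only types that envy this lottery are far away.

\begin{proof}
\emph{The instance.} Let $L$ be a large even integer, and put $K=L^2$, $m=K/2$ and $s=m-L$. Goods $1,\dots,K$ have values $c+z_j$, where the $z_j$ are independent fair bits and $c>0$ is chosen below. Call good $j$ \emph{low} if $z_j=0$ and \emph{high} otherwise. Let $N=\sum_jz_j$ and $\beta_N=2^{-K}\binom KN$. Good $0$ has value $v_\ell$ with probability $f_\ell$, for $\ell=0,1,2$, where
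\[
v_0=\frac{L-1/4}{4\zeta},\quad v_1=v_0+L-\tfrac14,\quad v_2=v_0+L+\tfrac14,\qquad f_0=\zeta,\quad f_1=\frac1{4v_1}\le\zeta .
\]
Here $\zeta\le1/8$ is a small constant, so $f_2\ge3/4$. The \emph{class} of a support point is its pair $(\ell,N)$. We write $u_\ell(N)$ for the average of $u$ over a class.

At a support point $y$ of a truthful mechanism, \eqref{eq:ic} bounds $a_j(y)$ by the difference quotient of $u$ toward the next higher value of good $j$. At the top value we use the bound $1$ (compare~\cite{DDT14}). Substituting these bounds and using $(K-N)\beta_N=(N+1)\beta_{N+1}$ gives
\begin{equation}\label{eq:lin}
\E p\le\mathcal L(u):=f_2v_2+(c+1)\frac K2+\sum_{\ell,N}\beta_N\psi_\ell(N)u_\ell(N),
\end{equation}
where $\psi_\ell(N)=f_\ell\,(c(2N-K)-1)+\omega_\ell$ and $(\omega_0,\omega_1,\omega_2)=(-\frac14,-\frac14,\frac12)$. Each $\psi_\ell$ is increasing, and $\psi_\ell(N)\le-1/4$ for $N\le m$.

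Let $\theta(x)=x_0-v_0+N-m$ and $u^*=\theta^+$, the utility of a full-bundle price. It is positive exactly on the set $U$ of classes with $N\ge t_\ell$, where $(t_0,t_1,t_2)=(m+1,s+1,s)$. Choose $c$ so that $\sum_U\beta_N\psi_\ell(N)=0$. Since $\sum_{N\ge t}\beta_N(2N-K)=t\beta_t$, this equation reads
\[
c\sum_\ell f_\ell t_\ell\beta_{t_\ell}=\sum_\ell(f_\ell-\omega_\ell)\Pr[N\ge t_\ell].
\]
The right side lies in $[1/4,1]$, and $\beta_N=\Theta(1/L)$ for $s\le N\le m+1$. So $c=\Theta(1/L)$, with constants independent of $\zeta$. For $\ell=0,1$ it follows that
\[
\lambda_\ell:=-\E[\psi_\ell(N)\mid N\ge t_\ell]\ge\tfrac14-O(\zeta).
\]
Fix $\zeta$ so that $\lambda_0,\lambda_1\ge0$. The average allocation of the low goods in class $(1,s)$ enters the revenue with coefficient
\begin{equation}\label{eq:coef}
f_1\beta_s(K-s)c=\Theta(1/L).
\end{equation}

\emph{Truthful mechanisms earn at most $\mathcal L(u^*)-\Omega(1/L)$.}
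Take a truthful mechanism and let $w=u-u^*$. Let $\alpha$ and $\bar a$ be its average allocations, in class $(1,s)$, of good $0$ and of a low good. By~\eqref{eq:lip}, $w_\ell(N)$ is nonincreasing in both $\ell$ and $N$ on $U$. Define the nonnegative numbers
\[
e_1=u_0(m),\quad e_2=u_1(s),\quad e_3=w_2(s)-w_2(m+1),\quad e_4=u_1(s+1)-u_1(s)-\bar a .
\]
Outside $U$ we have $w\ge0$ and $\psi\le-1/4$. So these classes contribute at most $-(\beta_me_1+\beta_se_2)/4$ to $\mathcal L(u)-\mathcal L(u^*)$. For $\ell=0,1$, Chebyshev's sum inequality gives
\[
\sum_{N\ge t_\ell}\beta_N\psi_\ell(N)w_\ell(N)\le-\lambda_\ell\sum_{N\ge t_\ell}\beta_Nw_\ell(N)\le-\lambda_\ell\sum_{N\ge t_\ell}\beta_Nw_2(N).
\]
Put $\chi(N)=\psi_2(N)-\lambda_0\one\{N\ge t_0\}-\lambda_1\one\{N\ge t_1\}$. The choice of $c$ gives $\sum_{N\ge s}\beta_N\chi(N)=0$. Hence $U$ contributes at most
\[
\sum_{N\ge s}\beta_N\chi(N)\big(w_2(N)-w_2(m+1)\big).
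\]
For $N\le m$ we have $\chi\le-1/4$, so these terms sum to at most $-\beta_se_3/4$. For $N>m$, the function $\chi$ is increasing and has positive mean, while the last factor is nonincreasing and nonpositive. By Chebyshev's sum inequality, these terms sum to at most $0$. Accounting also for the slack $e_4$ in~\eqref{eq:lin} by means of~\eqref{eq:coef}, we get
\[
\E p\le\mathcal L(u^*)-\Omega(1/L)\,(e_1+e_2+e_3+e_4).
\]

It remains to bound the sum of the $e_i$ from below. Since $w_2(m+1)\le w_0(m+1)\le e_1$, we have $u_2(s)\le\frac14+e_1+e_3$. Since $w_1(s+1)\ge w_2(m+1)$, we have $u_1(s+1)\ge u_2(s)+\frac12-e_3$. Also $\alpha\le2u_2(s)$. Together these give
\[
\bar a-\alpha\ge\tfrac14-e_1-e_2-2e_3-e_4 .
\]
Now take a uniformly random $y$ in class $(1,s)$. Form $x$ by lowering good $0$ to $v_0$ and raising $L$ random low goods. Then $x$ is uniform in class $(0,m)$, and~\eqref{eq:ic} gives $e_1\ge L(\bar a-\alpha)$. Hence $\bar a-\alpha\le e_1$, and so $e_1+e_2+e_3+e_4\ge1/8$.

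\emph{A $k$-truthful mechanism that does better.}
For a support point $y$, let $a^*(y)$ be the vector of the bounds used in~\eqref{eq:lin}, computed for $u^*$. If $y$ is not in class $(1,s)$, put $g_y(x)=u^*(y)+a^*(y)\cdot(x-y)$. We check that $g_y(x)\le u^*(x)$ at every support point $x$. Write $\Delta=N(x)-N(y)$.
\begin{itemize}
\item If $\theta(y)\ge0$, then $g_y=\theta$.
\item If $\theta(y)\le-1$, then low goods get allocation $0$ and high goods get $1$. Convexity gives $a_0^*(y)(x_0-y_0)\le u^*(x_0,y_{-0})$. Passing from $y_{-0}$ to $x_{-0}$ lowers $g_y$ by the number of lowered goods, and lowers $u^*$ by at most that number.
\item Otherwise $y$ is in class $(2,s-1)$, and $g_y(x)\le x_0-v_2+\Delta/4$. This is at most $0$ if $\Delta\le0$, and at most $x_0-v_2+\Delta-3/4=\theta(x)$ if $\Delta\ge1$.
\end{itemize}
If $y$ is in class $(1,s)$, then $a^*(y)$ gives good $0$ with probability $1/2$ and each low good with probability $3/4$. Let $\Lambda$ be its set of low goods, let $\rho\in(0,1/2]$ be a small constant, and let $\phi(t)=\frac L2(1-e^{-2t/L})$. On the whole box, with $z_j=x_j-c\in[0,1]$, define
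\[
g_y(x)=\frac{x_0-v_1}2+\sum_{j\ge1,\ j\notin\Lambda}(z_j-1)+\frac3{4(1+\rho)}\,\phi\Big(\sum_{j\in\Lambda}(z_j+\rho z_j^2)\Big).
\]
Since $\phi(t)\le\min(t,L/2)$, at a support point $x$ this is at most
\begin{itemize}
\item $-\frac12(L-\frac14)+\frac38L\le0$ if $x_0=v_0$;
\item $\frac34\Delta\le(\Delta-\frac14)^+$ if $x_0=v_1$;
\item $\frac14+\Delta$ if $x_0=v_2$.
\end{itemize}
So again $g_y\le u^*$ on the support, with equality at $y$. The gradient of $g_y$ lies in $[0,1]^{K+1}$. Its Hessian vanishes outside $\Lambda\times\Lambda$. There it is a positive multiple of $\rho I-\frac1L\mathbf v\mathbf v^{\mathsf T}$, where $\mathbf v_j=1+2\rho z_j\le2$. Thus $g_y$ is convex in any $k$ coordinates if $L\ge4k/\rho$.

Let $u=\max_yg_y$. This is nonnegative, because $g_y\equiv0$ for the lowest type. At each $x$, let $a(x)$ be the gradient of a maximizing $g_y$, using $g_x$ itself when $x$ is a support point. This defines a $k$-truthful mechanism on the box, and by restriction on the support. On the support it has utility $u^*$ and allocation $a^*$, except that low goods in class $(1,s)$ get $3/(4(1+\rho))$. By~\eqref{eq:coef}, it earns $\mathcal L(u^*)-O(\rho/L)$.

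For a small enough constant $\rho$ and a suitable $L=\Theta(k)$, we obtain $\Rev_k-\Rev=\Omega(1/L)$. Finally, $\Rev\le\E\|X\|_1=O(L^2)$.
\end{proof}

\subsection{Dropping Convexity Altogether}\label{sec:zero}
Let $X$ have a density $f$ on $D=\prod_j[c_j,b_j]$, not necessarily a product. Let $\Rev_0$ be the supremum of
\[
\mathcal R(u)=\int_D(x\cdot\nabla u-u)f\,dx
\]
over all Lipschitz $u\ge0$ with $\nabla u\in[0,1]^n$ almost everywhere. Restricting to convex $u$ gives $\Rev$. The program in~\cite{G} also drops $\nabla u\ge0$. This can only increase its value, so the next theorem applies to it too.

\begin{theorem}\label{thm:bundle}
Let $n\ge2$, let $0<c_j<b_j<\infty$ for all $j$, and let $f$ be positive and $C^1$ on $D$. If $\Rev_0=\Rev$, then every optimal truthful mechanism has the utility function of a single full-bundle price.
\end{theorem}

\begin{proof}
Let $F_j^-$ and $F_j^+$ be the faces $x_j=c_j$ and $x_j=b_j$. Integration by parts gives
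\[
\mathcal R(u)=\sum_j\Big(b_j\int_{F_j^+}uf-c_j\int_{F_j^-}uf\Big)-\int_Du\,\big(x\cdot\nabla f+(n+1)f\big).
\]
An optimal convex $u$ exists by the Arzel\`a--Ascoli theorem. Take any such $u$. By assumption, no feasible perturbation improves it, convex or not. We use perturbations near the boundary, in the spirit of Rochet and Chon\'e~\cite{RC}.

First, on the slab $x_j\le c_j+t$, replace $u$ by $(u(c_j+t,x_{-j})+x_j-c_j-t)^+$. As $t\to0$, this changes $\mathcal R$ by
\[
t\,c_j\int_{F_j^-}(1-\partial_ju)\one\{u>0\}f+o(t),
\]
where $\partial_ju$ is the one-sided derivative. So $\partial_ju=1$ at almost every point of $F_j^-$ where $u>0$. By convexity and continuity,
\begin{equation}\label{eq:line}
u\text{ has slope $1$ on every segment in direction $j$ that starts in }F_j^-\cap\{u>0\}.
\end{equation}
Second, on the slab $x_i\ge b_i-t$, replace $u$ by $u(b_i-t,x_{-i})+x_i-b_i+t$. In the same way we get $\partial_iu=1$, and hence $u>0$, almost everywhere on $F_i^+$.

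We claim that $u$ has slope $1$ on each edge of $D$ that ends at the top vertex $b$. Suppose that this fails for the edge in direction $j$. By~\eqref{eq:line}, $u$ vanishes at the lower end of that edge. Convexity and monotonicity then give $u(x)\le\vartheta(x_j-c_j)$ on $D$, for some $\vartheta<1$. Fix $i\ne j$. Then $u>0$ on $F_i^+\setminus F_j^-$. Indeed, the convex hull of $F_i^+\cap F_j^-$ and any other zero of $u$ in $F_i^+$ would be a set of zeros of positive area.

Now replace $u$ by
\[
\max\big\{u(x),\ \min(t,x_j-c_j)-(b_i-x_i)\big\}.
\]
The increase is at most $t$. It occurs only where $b_i-x_i<t$ and $u(b_i,x_{-i})<2t$. By compactness, $x_j-c_j=o(1)$ uniformly on this set. Nothing changes on $F_i^-$ or $F_j^-$. So the lower faces and the interior change $\mathcal R$ by $o(t^2)$. The face $F_i^+$ gains at least a positive constant times $(1-\vartheta)t^2$, and no upper face loses. This contradicts optimality and proves the claim.

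Put $\ell(x)=u(b)-\sum_j(b_j-x_j)$. Then $u\ge\ell$ and $\ell(b)>0$. From a point $y$ on an edge of $D$ with $\ell(y)>0$, we can reach an edge ending at $b$ by moving along segments of the form~\eqref{eq:line}. Hence $u(y)=\ell(y)$. By continuity, $u=\ell$ at all vertices of the polytope $D\cap\{\ell\ge0\}$, and by convexity on the whole polytope. Every other point of $D$ lies below a point where $\ell=0$. Therefore $u=\ell^+$.
\end{proof}

For example, for every fixed $c>0$, full bundling is not optimal for $n$ i.i.d.\ uniform goods on $[c,c+1]$ once $n$ is large~\cite{DDT17}. So the gap that appears in~\cite{G} for two goods and small $c$ is present for every $c>0$ when there are enough goods, although it is absent for all $n$ at $c=0$~\cite{BC}.

\end{document}
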